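# Almost-Linear-Time Averaging for Distributed Constrained Optimization over Time-varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that $n$ nodes on an arbitrary undirected $B$-connected network can compute the exact average of their vectors in $O(Bn^{1+\gamma})$ time steps, for every $\gamma>0$, with messages of $O(\log^2 n)$ vectors and $O(n^\gamma)$ bits. At least $\Omega(Bn)$ steps are necessary, and earlier distributed methods need nearly $Bn^2$ steps at this message size when $\gamma$ is small. There are two obstacles: 1) a transfer between distant nodes may never be confirmed; 2) transfers between neighbors move only diffusively. We remove the first with tickets that certify contact, and the second with a randomized recursion that moves tickets in bulk. As a consequence, strongly convex problems with local constraints can be solved with primal error $\tilde O(Bn^{1+\gamma}/k)$ and dual error $\tilde O((Bn^{1+\gamma}/k)^2)$ after $k$ steps.

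## 1 Introduction

Resource allocation, estimation and learning all require the nodes of a network to minimize a sum of private costs. When the links change unpredictably, the main expense is the time needed to combine information from all nodes.

For problems with local constraints, the Fenchel dual gradient method (FDGM) [2] converges on time-varying networks with a fixed step-size. Liu and Wu [1] add Anderson acceleration to it, spending memory to gain speed. Their guarantees remain $O(1/k)$ for the dual error and $O(1/\sqrt k)$ for the primal error, and on a path the dual bound scales as $n^2B^2/k$. This leaves open how much speed stored history can buy when messages must stay short.

The dependence on $k$ can be improved by momentum. The dependence on $n$ is harder, already for averaging.

- Linear iterations take $O(Bn^2\log(1/\epsilon))$ steps [3]. Momentum gives linear time on fixed graphs [4], and acceleration persists under slow variation [5].
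- Under arbitrary variation, the optimal methods of [6,7] are linear in a network condition number, which can be of order $n^2$. The matching lower bounds use graphs on which it is of order $n$.
- Forwarding all values takes $O(Bn^2)$ steps [8], and recent bounds for anonymous networks are no smaller [11].
- Network coding [9], the closest earlier work, reaches linear time with messages of about $\sqrt n$ words. With $n^\gamma$ words it needs about $n^{2-2\gamma}$ rounds.
- For graph sequences fixed in advance, $\tilde O(n^{3/2})$ rounds suffice under centralized control [10].
- Random sketches [12,13] run in linear time, but their size grows polynomially with the inverse accuracy.

This paper makes two contributions. First, it gives an exact averaging protocol that is optimal up to a factor $n^\gamma$ in time and in message size simultaneously. Second, it obtains accelerated rates for the problem of [1], with almost-linear dependence on $nB$. The protocol is randomized, and it uses its memory for bookkeeping rather than for Anderson extrapolation. It borrows level-based forwarding from [15], sketches from [12,13], cancellation of unequal labels from [16], and decoupling by conditionally independent copies from probability theory [17].

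Section 2 states the problem and the communication primitives. Section 3 builds the algorithm, Section 4 gives the guarantees, and Section 5 concludes. Proofs are in the appendices.

**Notations and definitions:** $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes a quantity $(\log n)^{O(1)}$, whose exponent depends only on $\gamma$ and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We use polynomially many such events, and all counts are polynomially bounded. We therefore omit the effect of their failure on expectations.

## 2 Consensus Optimization and Preliminaries

### 2.1 Consensus optimization on time-varying networks

The nodes $\mathcal V=\{1,\dots,n\}$ wish to solve
$$\min\ \sum_i f_i(x_i)\quad\text{subject to}\quad x_1=\dots=x_n\in\mathbb R^d.\tag{1}$$

**Assumption 1.** Every $f_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed and $\mu$-strongly convex, and $\bigcap_i\operatorname{dom}f_i$ has an interior point.

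At time $k$ the nodes communicate over an undirected graph $\mathcal G^k$.

**Assumption 2.** The union of any $B$ consecutive graphs is connected. The sequence is unknown to the nodes and does not depend on their random choices.

The nodes know $n$, $B$, their indices and the time, and they share a random string. In one time step, two neighbors may exchange three successive messages, which may differ from neighbor to neighbor. Vectors are added exactly.

### 2.2 Preliminaries

#### 2.2.1 The Fenchel dual

The dual of (1) minimizes $D(\mathbf w)=\sum_i f_i^*(w_i)$ subject to $\sum_iw_i=0$. Under Assumption 1, $D$ is $L$-smooth with $L=1/\mu$, a minimizer $\mathbf w^\star$ exists, and $\mathbf x^\star=\nabla D(\mathbf w^\star)$ solves (1); see [2]. Each node evaluates its own block of $\nabla D$. Projecting onto the dual constraint requires one average.

#### 2.2.2 Communication primitives

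A *round* is a block of $B$ time steps. The union graph $G_t$ of round $t$ is connected.

*Floods.* A node sends all flooded items it holds across the permitted edges, in the second and third exchanges of every step. Thus an item held at the start of a round crosses every permitted incident edge of $G_t$.

*Handshakes.* Suppose that the states at the start of a round make certain edges *compatible*. In each step, neighbors first exchange these states. Each node not yet matched in the round then proposes to its compatible neighbor of least index. Mutual proposals form a *handshake*, completed in the third exchange. If $G_t$ has a compatible edge, at least one handshake occurs: consider the least node having such an edge in the first step where one appears.

*Estimates* [12,13]. An item of weight $x$ draws $\lceil\log^3n\rceil$ exponential variables of rate $x$. Rounded coordinatewise minima are flooded. Suppose the items that reach a node have total weight $x'$ and are determined independently of these variables. The node then obtains a power of two in $[x'/8,x']$ w.o.p., or zero if $x'=0$.

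## 3 Algorithm Development

We compute a sum by merging partial sums. A merge must be reported to both owners, and a lost report corrupts the result. This is the coordinated attack problem [14].

Each owner therefore emits *tickets*, and merges are decided only where tickets arrive. A node can lose contact with an owner for good only once. If every node stores few tickets, then few tickets are spent out of contact, however long the process lasts. The main work is to make the tickets flow quickly.

### 3.1 Runs and tickets

Fix $\delta\le\min\{\gamma/3,1/4\}$ with $1/\delta$ an integer. Put $m=10/\delta$ and $m'=m+(m+2)/\delta$. Let $K$ be the largest power of $2^{1/\delta}$ with $K^{5m'}\le n^\delta$, and set
$$I=\lceil\log_Kn\rceil,\quad H=2(I+1)^2,\quad \rho=K^3,\quad b_i=K^i,\quad Q_i=K^{3m'+\delta i}.$$
Thus $I$ and $H$ are bounded, and $C/K\to0$. We take $n$ large, since for bounded $n$ the values can be flooded one by one.

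A *run* has a class $i\ge1$ and a threshold $Z\in[\rho,nK^4]$, a power of two. It lasts $Zb_iQ_i$ rounds and serves several *labels* at once. Each label $a$ has a *source* and a growing set of *members*, initially the source alone. Members give tickets, each with an *amount*, to adjacent non-members. Certain tickets are designated *exports* of $a$.

A run may start child runs of smaller class and threshold $\rho$. Their labels are pairs $(a,y)$, whose source $y$ is a member of $a$. Labels thus form a forest, whose *roots* belong to the *top run*. A label counts as its own ancestor.

An *$a$-edge* is an edge with at least one endpoint that is currently a member of $a$ or of a descendant of $a$. Let $U_a$ be the set of nodes that are such members at some time.

Given a set $E$ containing the source, let $P_t$ be the set of nodes from which a flood along $a$-edges, started at the beginning of round $t$, reaches $E$ by the end of the run. These sets decrease to $E$. An export given in round $t$ is *lost* if its giver is not in $P_{t+1}$. When $E$ is the source alone, an export that is not lost is *reported*.

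### 3.2 Probes

In a large run, each member of a label has a *level* in $\{0,\dots,H\}$. Level $j$ is *central* if $|j-H/2|\le I^2+I$. A probe looks for two groups of members whose levels differ by at least two. It lowers the higher group and raises the lower one.

A probe has a class $l$, a central level $j$ and a rate $q$, and it may be *filtered*. For each label $a$, every node is made a *hub* independently with probability $q$.

**Marks.** In a child run, an export of $(a,y)$ of amount $x$ at node $v$ is a *mark* of *mass* $x/\rho$. Its *type* is the level of $v$ in $a$ at the start of the child run, or $-1$ if $v$ was not then a member. Section 3.4 adds an exceptional type, *refused*. At the end of the child run, $y$ has an estimate $\hat x_g$ of the reported mass of each type $g$. A run of class $l$ *lands on* $g$ if $\hat x_g\ge\theta_lb_l$.

**Schedule.** A probe of class $0$ lasts $\tau_0=1$ round. A hub *succeeds* in it if it is a member of level $j$ and, when the probe is filtered, is *eligible* (Step 3 below). It then performs a trivial run of class $0$, which places a reported mark of mass $1$ on itself and lands on $j$.

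A probe of class $l\ge1$ has $J_l$ stages and lasts $\tau_l=2J_l\rho b_lQ_l$ rounds.

- The first half of a stage contains an *embedded* probe of class $l-1$, with the same hubs and parameters. It starts at a uniformly random multiple of $\tau_{l-1}$.
- In the second half, the hubs that succeeded in this embedded probe are the sources of one child run of class $l$. We call it their *own* run.

A hub *succeeds* if it succeeded in all $J_l$ embedded probes and one of its own runs landed on a level within distance $l$ of $j$.

Here $\theta_0=1$. The numbers $\theta_l\ge1/C$ and the nondecreasing powers of two $J_l\le C$ are fixed in Appendix A. Note that $\tau_l/b_l$ increases with $l$.

**Ledger.** In each probe of class $l\ge1$, embedded or not, a hub keeps numbers $u_g^\pm$, initially zero. This ledger covers its own runs and the own runs of the directly embedded probes. Before a covered run of class $l'\in\{l-1,l\}$, the hub sets, with $\eta=n^{-5}$,
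$$\alpha_g^+=\frac{\min\{b_{l-1},\ \eta+\sum_{g'\ge g+2}u^-_{g'}\}}{b_{l'}},\qquad
\alpha_g^-=\frac{\min\{b_{l-1},\ \eta+\sum_{g'\le g-2}u^+_{g'}\}}{b_{l'}}.\tag{2}$$
The exceptions are $\alpha_H^+=\alpha_0^-=\alpha_{-1}^-=0$, and $\alpha_{-1}^+=0$ if $l'=l-1$. The weights travel with the label.

A mark of mass $x$ and type $g\ge0$ *orders* a raise $\alpha_g^+x$ and a drop $\alpha_g^-x$ at level $g$ of its receiver. A mark of type $-1$ is an *output* of the probe, of amount $\alpha^+_{-1}x$. We count outputs as raises at level $-1$. After the run, $u_g^\pm$ increases by $\alpha_g^\pm\hat x_g$.

The orders and outputs of a probe include those of its embedded probes. A hub *earns* if its ledger reaches $\sum_g(u_g^++u_g^-)\ge b_{l-1}/2$.

### 3.3 Construction of a run

A run of class $i>m'$ carries out four steps concurrently for every label. The source starts at level $H$, and new members start at level $0$. Levels and membership change only at the ends of rounds.

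**Step 1: handshakes.** Two members are compatible if their levels differ by at least two. In a handshake, each moves one level towards the other. A member of positive level is also compatible with a non-member. It then drops one level and gives a ticket of amount $1$, which is an export.

**Step 2: probes.** There is a *channel* $(j,r,l)$ for every central $j$ and each of the following cases:

- $1\le l\le r\le i-m$ (filtered);
- $r=i+1$ and $1\le l\le i-m'$ (unfiltered).

A channel divides time into *periods* of $\tau_l$ rounds. In each period it executes three independent probes of class $l$, level $j$ and rate $1/b_r$. They are called *acting*, *scouting* and *exporting*. The outputs of the exporting probe are exports of the run.

Only the orders of the acting probe are applied, and only when its period ends. Each member has a raise accumulator and a drop accumulator for every level $g$. When one reaches $1$, it is reset to $0$, and the member moves one level accordingly if it is currently at level $g$.

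**Step 3: requests and refills.** Time is divided into *slots* of $\tau_{i-m}$ rounds. At the start of each slot, the source floods a beacon. A node that has received it is *informed*. As soon as a member is informed and has had a central level in the slot, it floods a *request*. Both floods stop at the end of the slot. They use all $a$-edges except those due only to the exporting probes of this run.

At the start of a slot only the source is *eligible*. Eligibility spreads one hop per round between members. When a filtered acting probe ends, all members it marked become eligible. Eligible nodes are therefore informed.

At the end of the slot, the source acknowledges the requests that arrived. The next $h=K^{m+7}$ beacons carry these acknowledgments. A node that first receives the acknowledgment of one of its requests in some slot is *licensed* during the next slot.

In the channels $(j,i+1,i-m')$, a licensed hub orders an additional raise $\varphi x$ for each mark of mass $x$ and type $0,\dots,H-1$ in its own runs. These *refills* are not entered in any ledger. Their weight is
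$$\varphi=\frac{b_{i+1}\tau_{i-m'}}{b_{i-m'}\tau_{i-m}}\le K^{m+1-\delta(m'-m)}=\frac1K.\tag{3}$$

A request carries its sender's name only if the sender will be a hub in one of these channels during the next $h+1$ slots. Other nodes never use their licenses. All requests contribute to an estimate of their number.

**Step 4: budget.** After each round the source is restored to level $H$, at a charge of $1$ per level. At the end of each slot it is charged the estimated number of requests it acknowledges. Once its charges reach $\beta=Zb_i$, it *stops*: it is no longer restored and acknowledges no new requests. It still sends beacons.

A run of class $i\le m'$ uses only Steps 1 and 4. Its top level is $4b_i$, and each ticket and each restored level has amount $1/(4b_i)$.

### 3.4 Admission of members

The following rules keep the number of labels at each node small.

**Claims.** In each run, a node $v$ holds at most one *claim* per root, and this claim is a label. A child run starts from a copy of its parent's current claims, and each source claims its own label.

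A ticket of $a$ is *accepted* if $v$ has no claim for the root of $a$, or claims an ancestor of $a$. The claim then becomes $a$. Otherwise the ticket is *refused* at the first depth where the ancestors of $a$ and of the claim differ. For the ancestor of $a$ at that depth its type is "refused", so it produces no order or output there.

When an acting probe ends, $v$ may have accepted tickets inside it for a root under which it claims no label of the current run. In that case it claims, in this run, the ancestor of one of their labels.

**Values.** Follow an accepted export up the ancestors of its label. Multiply its amount by the relevant $\alpha^+_{-1}/\rho$ for as long as its type is $-1$. The result is its *value*, and the export is *outer* if this process reaches the root. For a fixed label and receiver, the multiplier is constant and at most $1$.

**Credits.** In each run, $v$ keeps a *credit* for each claimed label, initially zero. It also keeps a counter $Z_v$, equal to an initial value $Z_v^0$ plus all its outer credits. In the top run, $Z_v^0=Z$. A child run starts from its parent's current $Z_v$.

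An accepted handshake ticket is credited at its value. When an acting probe ends, the accepted outputs of claimed labels are credited after truncation, with $\varepsilon=1/(100\log^2n)$:

- outer values are scaled down by a common factor, if necessary, so that they total $\varepsilon Z_v$;
- the value of each other label is capped at $\varepsilon\rho$.

Node $v$ becomes a member when its credit reaches $Z_v/2$ in the outer case, or $\rho$ otherwise.

**Lemma 1.** *Suppose that Assumption 2 holds and $b_i\le n/K$. Consider a run of class $i$ and a label $a$ with total exports $X$. Whatever the other labels and the inherited data are, the following hold.*

*(a) W.o.p., $X\le CZb_i$ and $a$ has at most $Cb_i$ members. Also $\mathbb E|U_a|\le Cb_i$.*

*(b) $\mathbb EX\ge Zb_i/C$.*

*(c) For every fixed $E$ containing the source, the expected amount of lost exports is at most $K^2\,\mathbb E|(U_a\cap P_0)\setminus E|$.*

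*(d) In a top run, the amounts $X_a(v)$ exported to any node $v$ satisfy $X_a(v)\le C\big(Z+\sum_{a'\ne a}X_{a'}(v)\big)$ w.o.p.*

**Proof:** See Appendix A. □

The bound in (c) does not grow with $Z$, while the bound in (b) does. This is what makes merging reliable.

### 3.5 Main algorithm

**Algorithm 1 (summation).** Initially every node $v$ is *active* and holds its input $z_v$. Repeat the following phase, up to a fixed polylogarithmic number of times.

1. Flood for $n$ rounds to obtain a common estimate $\hat\nu$ of the number $\nu$ of active nodes. If $\hat\nu\le K^3$, flood their values one at a time, output the sum, and halt.
2. Execute a top run with the active nodes as sources. Take $Z=K^4\hat\nu$ and the least $i$ with $b_i\ge Kn/\hat\nu$. Each source $a$ floods $z_a$ along $a$-edges.
3. Each node keeps a pile of exported amounts, all of one label. An export of another label cancels an equal amount of the pile, as far as possible. Every uncancelled amount is put on the pile.
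4. Piled amounts receive Poisson points of intensity $\lambda$, fixed in Appendix B. For each point on an export of $a$, the receiver stores a copy of $z_a$, and the giver floods a *withdrawal* along $a$-edges. If an export of $a'$ later cancels the point, its giver takes the copy and floods it along $a'$-edges as a *deposit*.
5. When the run ends, source $a$ subtracts $z_a$ for each withdrawal and adds its deposits. It becomes inactive if it had exactly one withdrawal and no deposit. Every node that still stores copies adds them to its value and is active.

To solve (1), take a feasible $\mathbf v^0=\mathbf w^0$ and $t_0=1$, and iterate
$$\mathbf w^{s+1}=\mathbf v^s-\tfrac1L\big(\nabla D(\mathbf v^s)-\mathbf 1\otimes\bar x^s\big),\qquad
\mathbf v^{s+1}=\mathbf w^{s+1}+\tfrac{t_s-1}{t_{s+1}}(\mathbf w^{s+1}-\mathbf w^s).\tag{4}$$
Here $t_{s+1}=(1+\sqrt{1+4t_s^2})/2$, and $\bar x^s$ is the average of the blocks of $\nabla D(\mathbf v^s)$, computed by Algorithm 1.

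## 4 Convergence Analysis

**Theorem 1.** *Suppose that Assumption 2 holds. Let $\gamma>0$ and $p\in(0,1/2]$. Repeat Algorithm 1 $O(\log(1/p))$ times and let each node take the majority result. With probability at least $1-p$, every node obtains the exact sum within*
$$O\big(Bn^{1+\gamma}\log(1/p)\big)$$
*time steps. Each message contains $O(\log^2n)$ vectors of $\mathbb R^d$ and $O(n^\gamma)$ bits. The constants depend only on $\gamma$.*

**Proof:** See Appendix B. □

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix $\gamma$, $p$ and a horizon $k$. With messages as in Theorem 1, method (4) produces in $k$ time steps a point $\mathbf w$ that, with probability at least $1-p$, is feasible and satisfies*
$$D(\mathbf w)-D(\mathbf w^\star)\le2L\|\mathbf w^0-\mathbf w^\star\|^2\frac{\Delta^2}{k^2},\qquad
\|\nabla D(\mathbf w)-\mathbf x^\star\|\le2L\|\mathbf w^0-\mathbf w^\star\|\frac{\Delta}{k},$$
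*where $\Delta=O(Bn^{1+\gamma}\log(k/p))$.*

**Proof:** See Appendix C. □

If a path appears once every $B$ steps, information needs at least $(n-2)B$ steps to cross it. Averaging is the case $f_i(x)=\|x-z_i\|^2/2$ of (1). Hence, in both theorems, neither the factor $B$ nor the exponent $1$ of $n$ can be lowered, whatever the message size.

## 5 Conclusion

With short messages, arbitrary $B$-connected networks admit exact averaging in almost the time needed to flood a single value in the worst case. Constrained optimization inherits this dependence on $n$ and $B$, together with an accelerated rate. The constants and logarithmic factors grow very quickly as $\gamma\to0$, so this is a complexity result and no experiments are reported. It remains open whether the same time can be achieved deterministically, on networks that react to the protocol's random choices, or with $O(\log n)$ control bits.

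## Appendix A: Proof of Lemma 1

Parts 1 and 2 establish general facts. Parts 3–9 prove (a)–(c) by induction on the class. Inequalities without expectations hold w.o.p.

We use one observation throughout. A flood from the source of $a$ along $a$-edges reaches every receiver of a ticket of $a$, or of a descendant, no later than the ticket does. This follows by induction on time.

**Part 1: independence.** The *state* of a run consists of its members, levels, accumulators, eligibility, licenses, charges, claims and credits. By construction:

- an exporting probe never affects the state;
- a scouting probe affects it only after its slot has ended;
- an acting probe affects it only when its period ends.

Hence exporting probes are independent given the whole state trajectory. The scouting probes of a slot are independent given the trajectory through that slot. The three probes of a period are i.i.d. given the history of the state just before the acting one is applied.

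Each child run reads the state at its own start. An embedded probe therefore has the same law as a stand-alone probe with the same parameters in the same period. The enclosing ledger and the refills change only the orders.

Let $\xi\in[0,M]$ be a function of the outcome of a probe, chosen using the preceding history. Let $\xi'$ be the same function of another of the three probes. Then, over every time interval,
$$\sum\xi\le2\sum\xi'+M\log^2n.\tag{5}$$
Indeed, $\exp\big(\sum(\xi-2\xi')/(4M)\big)$ is a supermartingale, because $e^{1/4}-1<1-e^{-1/2}$. The same holds with $\xi'$ replaced by its conditional mean. A union bound over intervals and over powers of two $M$, applied to $\min\{\xi,M\}$, allows both to be random.

**Part 2: bounds at one node.** Fix a run, a node $v$ and a root. We claim the following.

- **(L1)** The labels under this root whose tickets $v$ accepts, in the run or its descendants, have at most $C$ distinct ancestors in the run.
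- **(L2)** The accepted non-outer exports at $v$ under this root have total value at most $C\rho$.
- **(L3)** Let $O$ and $O'$ be the values of the accepted outer exports at $v$ under this root and under all other roots, respectively. Then $O\le C(Z_v^0+O')$.

We use induction from the deepest runs upwards. A probe contains at most $C$ child runs, and only $O(1)$ probes are in progress at any time.

An acting probe in which $v$ accepts a ticket creates a claim in the run. By (5), at most $C$ probes with accepted tickets start before that claim exists. Later probes inherit the claim. This proves (L1).

In (L2) and (L3), the induction hypothesis handles these early probes and the probes in progress when $v$ is admitted. Probes that start after admission have no accepted outputs at $v$ under this root. Handshake tickets are credited in full. It remains to treat the exporting probes between the claim and the admission. For such a probe, let $\xi'$ be the credit it would have produced as an acting probe.

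For (L2), its value $x$ is at most $C\rho$ by induction. Hence $x\le C\min\{x,\varepsilon\rho\}=C\xi'$. The credit before admission is below $\rho$, so (5) gives $\sum\xi'\le C\rho$.

For (L3), note that before admission the other roots have outer credit at least $Z_v/2-Z_v^0$. By (5), this credit is at most $2O'+Z_v/50$. Therefore $Z_v\le C(Z_v^0+O')$ up to admission.

Let the probe have outer values $x$ under this root and $x'$ under the others. By induction, $x\le C(Z_v+x')$. If $x>x'$, then $\xi'\ge\min\{x,\varepsilon Z_v/2\}$. In either case $x\le C(\xi'+x')$. Since (5) gives $\sum\xi'\le CZ_v$, this proves (L3), and with it statement (d).

At admission the credit is at least $\rho$. In the outer case it is at least the threshold of the top run. By (5) and the truncation, we also have:

- **(L4)** If $v$ is admitted to a label, the exports of that label at $v$ have value at least one third of the credit at admission.

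Now take a non-source $v\in U_a$, and a label of least depth, among $a$ and its descendants, that contains $v$. By (L4), its exports at $v$ amount to at least $Z/3$ when converted into the units of $a$. The three probes of a period have equal expected outputs. So the expected total of such converted exports, $e$ generations below $a$, is at most $3^e\mathbb EX$. Thus
$$\mathbb E|U_a|\le1+C\,\mathbb EX/Z.\tag{6}$$

By (L1) and (L2), in one probe a member of $a$ receives non-refused marks from at most $C$ hubs of $a$, with total mass at most $C$.

**Part 3: classes $i\le m'$.** View a level as a stack of units of amount $1/(4b_i)$. Units are conserved, so $X\le\beta+2$ and there are at most $b_i+2$ members. With (6), this gives (a).

Until the source stops, every round has a handshake. Otherwise the levels along a shortest path from the source to a non-member would fall from $4b_i$ to $0$ in steps of at most one, which requires too many members.

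Each unit moves at most $4b_i$ times. So there are $O(b_i^2\beta)$ handshakes, fewer than the $\beta Q_i$ rounds of the run. The source therefore stops, and $X\ge\beta-b_i-2$. This is (b).

Units get outside $P_t$ only on members that leave $P_t$. Each member leaves at most once and carries amount at most $1$. This is (c).

From now on $i>m'$, and the lemma holds for smaller classes.

**Part 4: the ledger.** Apply (a)–(c) to a child run of class $l$, with $E$ its source. Its expected reported amount is at least $\rho b_l/C-CK^2b_l\ge\rho b_l/C$, and its total amount is at most $C\rho b_l$. For a suitable $\theta_l\ge1/C$, it therefore lands on some type with probability at least $1/C$, whatever happened before.

A child run of class $l'$ has mass at most $Cb_{l'}$, and estimates do not exceed true masses. Let $a_g^+$ and $a_g^-$ be the total raises and drops of one hub in a probe of class $l$, refills excluded. By (2),
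$$a_g^+\le C\Big(\eta+\sum_{g'\ge g+2}a_{g'}^-\Big),\qquad a_g^-\le C\Big(\eta+\sum_{g'\le g-2}a_{g'}^+\Big),\qquad a_g^\pm\le Cb_l.\tag{7}$$
The terms $C\eta$ total less than $1$ over all hubs and probes of a label.

*Claim.* Suppose that a hub has level $j$ throughout a probe, is eligible throughout if the probe is filtered, and has no refused mark reported. Then it succeeds, or it earns in the probe or in one embedded in it at some depth.

The claim is clear for class $0$. By induction on $l$, assume that the hub succeeds in all embedded probes but not in this one. At least $J_l/C$ of its own runs land, all at distance at least $l+1$ from $j$. Every stage also has a covered run that lands within distance $l-1$ of $j$.

Hence some pair of types $g\le g'-2$ is landed on in $J_l/C$ stages. Put $\theta=\min\{\theta_{l-1},\theta_l\}$. Until the hub earns, each such stage multiplies $u_g^++u_{g'}^-+2\eta$ by at least $1+\theta$, by (2). A sufficiently large polylogarithmic $J_l$ therefore forces it to earn. This proves the claim and fixes $J_l$.

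For a period $p'$ of a channel of class $l'$, let $\Gamma(p')$ be $b_{l'-1}$ times the expected number of hubs of $a$ that earn in it, given the state through $p'$.

A probe of class $l$ in period $p$ embeds a probe in a given period $p'\subseteq p$ of class $l'$ with probability at most $C\tau_{l'}/\tau_l\le Cb_{l'}/b_l$. By Part 1,
$$b_l\,\mathbb E[\text{number of hubs that earn at some depth}]\le CK\sum_{p'\subseteq p}\Gamma(p').\tag{8}$$
The sum is over the channels with the same $j$ and $r$.

**Part 5: hubs from outside.** We treat two settings together.

In the first, $\pi$ is an exporting probe and $P_t$ is as in (c).

In the second, $\pi$ is a filtered scouting probe with $|j-H/2|\le I^2$. Here $P_t$ is the set of nodes that can reach the source by the end of the slot, along edges due to members of $a$ or to scouting probes. A *caller* is a node whose request reaches the source along such edges.

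Let $\pi$ have class $l$ and period $p$. Let $E_p$ be the set $P_t$ at the end of $p$, and let $P^\pi_t$ be defined as $P_t$ but without the edges due only to $\pi$. Given the state, both are independent of $\pi$. Let $\Lambda_p$ count the nodes of $U_a$ that leave $P_t$ during $p$. In the second setting, count only callers.

A hub $z\notin E_p$ *intrudes at class $l'\ge1$* if the following holds for one of its runs of class $l'$. A flood from $z$, along the edges that this child run supplies to $a$, reaches a node that lies in $P^\pi$ at the end of the class-$l'$ probe containing the run. It *intrudes at class $0$* if it succeeds in a class-$0$ probe and lies in $P^\pi$ at its end. We show that, given the state and $E_p$,
$$b_l\,\mathbb E[\text{number of intruders}]\le CK\,\mathbb E\Lambda_p.\tag{9}$$

Hubs are sampled independently of $P^\pi$, at rate at most $1/b_l$. So class $0$ contributes at most $\mathbb E\Lambda_p$ to the left side.

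Now let $l'\ge1$ be the least class at which $z$ intrudes. Then $z$ succeeded in the preceding embedded probe. There it placed reported marks on at least $b_{l'-1}/C$ members with levels within $I$ of $j$. By minimality, none of these members is in $P^\pi$ at the end of the class-$l'$ probe. Yet the givers of their marks reach that set through $z$, along edges of this probe.

Let $Y$ be the number of all members marked in this way in the class-$l'$ probe. Each serves at most $C$ hubs, so this probe accounts for at most $CY/b_{l'-1}$ intruders.

If $l'=l$, then $Y\le\Lambda_p$. If $l'<l$, suppose that the embedded probe occupies $p'$. Compare it with the stand-alone probe of the same kind as $\pi$ in $p'$. Both are independent of $P^\pi$ at the end of $p'$, so $Y$ has the same conditional law in both.

The edges of the stand-alone probe are available to $P^\pi$. Every node it counts therefore leaves $P^\pi$ during $p'$. In the second setting such a node is a caller, since it receives the beacon and returns its request during the handshake. A node leaves $P^\pi$ only once, so these counts total at most $\Lambda_p$ over $p'\subseteq p$. Weighting them by the embedding probability $Cb_{l'}/b_l$ proves (9).

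**Part 6: proof of (a).** Let $N$ be the final number of members. Let $A_g^\pm$ be the total raises and drops at level $g$ from acting probes and handshakes, and let $A$ be their sum. A handshake counts as one raise and one drop.

Let $W_g$ count the moves between levels $g$ and $g+1$, with $W_{-1}=W_H=0$. Let $\Phi$ be the total of the acting refills and the restorations of the source.

When an accumulator at level $g$ fires, its node had level $g$ at some time in the period just ended. So the node has left that level during the period, or does so now. Each move lies in $O(1)$ periods, and a firing discards at most $C$. Upward and downward moves across a boundary alternate at each node. Therefore, for $g\ge0$,
$$A_g^\pm\le C(W_{g-1}+W_g+N),\qquad W_g\le2\min\{A^-_{g+1},\,A_g^++\Phi\}+N.\tag{10}$$
Handshakes also satisfy the first two inequalities of (7). Combining (7) and (10) gives
$$W_g\le C\Big(\sum_{g'>g}W_{g'}+\Phi+N\Big),\qquad W_g\le C\Big(\sum_{g'<g}W_{g'}+A_{-1}^++N\Big).$$
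Since $H$ is bounded, downward and upward induction on $g$ yield
$$A\le C(\Phi+N),\qquad A\le C(A_{-1}^++N).\tag{11}$$

There are at most $C(\beta+N)$ licenses. By (3), each contributes at most $C$ to the sum of the conditional means of the refills. One probe refills at most $CN$. So (5) gives $\Phi\le C(\beta+N)$.

The admission rule gives $N\le1+A_{-1}^+/Z$. As $Z\ge K^3$, (11) implies $N\le Cb_i$ and $A\le C\beta$. By (7), one probe outputs at most $CN$. So (5) gives $X\le C\beta$, and (6) completes (a).

**Part 7: proof of (c).** Let $X'$ be the lost amount, and put $\Lambda=|(U_a\cap P_0)\setminus E|$. Let $N'$ be the number of members outside $E$. Every export to a node outside $P_0$ is lost, so (L4) gives
$$N'\le\Lambda+3X'/Z.\tag{12}$$

Call an order or a move *outside* if its node has left $P_t$ by the time it is due. Call an output outside if it is lost. We bound the outside raises of an exporting probe in period $p$ by dividing its hubs into three groups.

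*Hubs in $E_p$.* Apply (c) to their child runs with the set $E_p$, which is independent of the probe. By (L1), the expected lost mass is at most $C\,\mathbb E\Lambda_p$ in total. A mark that is not lost cannot be a lost output. If it lies on a member outside $E_p$, that member leaves $P_t$ during $p$. So these hubs contribute at most $C\,\mathbb E\Lambda_p$ in expectation, refills included.

*Intruders.* By (7) and (9), they contribute at most $CK\,\mathbb E\Lambda_p$ in expectation, refills excluded.

*All other hubs.* None of their marks lies in $E_p$, since they would otherwise intrude. So all their drops are outside, and (7) bounds their raises by outside drops, refills excluded.

It remains to bound the refills of hubs outside $E_p$. A node is informed whenever it sends a request, so it has then received every earlier acknowledgment that it will ever receive. No request sent after it leaves $P_t$ arrives. It therefore has at most three licenses from the slot in which it leaves onwards. Each costs at most $C$ in expectation, because the hubs are independent of $E_p$. These refills total at most $C\,\mathbb E\Lambda$ in expectation.

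In a handshake, an outside raise comes with an outside drop, unless the raised member leaves $P_t$ in that round.

Let $\tilde A_g^\pm$ be the outside orders of exporting probes and handshakes, so that $\tilde A^+_{-1}=X'$. We have shown that
$$\tilde A_g^+\le C\sum_{g'\ge g+2}\tilde A^-_{g'}+CN'+\Psi,\qquad\text{where }\ \mathbb E\Psi\le CK\,\mathbb E\Lambda.$$
The $\eta$ terms are absorbed in $CN'$, since they arise only if $N'\ge1$.

Apply (5) at each of the $N'$ members, from the time it leaves $P_t$. At every level $g\ge0$, the outside orders of acting and of exporting probes then agree up to a factor $2$ and an additive $CN'$.

The argument for (10) applies to outside orders and moves, with $CN'$ in place of $N$ and without restorations, because the source never leaves. Downward induction gives $X'\le C(N'+\Psi)$. With (12) and $Z\ge K^3$, we obtain $\mathbb EX'\le CK\,\mathbb E\Lambda\le K^2\,\mathbb E\Lambda$.

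**Part 8: slots with few requests.** Put $c=b_{i-m}$. A slot is *live* if the source has not stopped by its end, before the slot's requests are charged. Fix a live slot, condition on the state through it, and use the second setting of Part 5.

Let $f$ be the number of requests that arrive, and let $e$ be $f$ plus the number of level changes in the slot. We prove
$$c/K^6\le C\,\mathbb E\Big[e+\sum_{p'\text{ in the slot}}\Gamma(p')\Big].\tag{13}$$

For a period $p$ of class $l\le i-m$ and a level $j$ with $|j-H/2|\le I^2$, define two sets:

- $S_1$ consists of the nodes of $E_p$ that are eligible with level $j$ throughout $p$;
- $S_2$ consists of the nodes of $E_p$ that are eligible at some time in $p$ and have a level within $I$ of $j$ at some time in $p$.

Call $(p,j)$ *good* if $|S_1|\ge b_l/(2K^4)$ and $|S_2|\le b_l/K$.

*If $e\le c/K^6$, good periods cover half of the slot.* Let $V_j(t)$ count the eligible members of level $j$ in $P_t$. For central $j$ they are callers, so $V_j(t)\le f$.

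Consider a round with no handshake, no newly eligible member, and no member leaving $P_t$. At most $e+2N$ rounds are excluded, a vanishing fraction of the slot. A non-member exists by (a). On a shortest path from the source to a non-member, all members are eligible and in $P_t$. Their levels go from $H$ to $0$ in steps of at most one. Hence $V_{H/2}(t)\ge1$.

Choose a central $j$ maximizing $V_j(t)K^{-|j-H/2|/I}$. Since $n\le K^I$, we have $|j-H/2|\le I^2$. Moreover, $V_g(t)\le KV_j(t)$ whenever $|g-j|\le I$. Choose $l$ with $b_l/K^4<V_j(t)\le b_l/K^3$. Then $3\le l\le i-m$.

An *event* is a level change, a caller becoming eligible, or a caller leaving $P_t$. There are at most $2e$ events. For each $l\le i-m$, the periods of class $l$ with at least $b_l/K^5$ events cover at most $2eK^5\tau_l/b_l\le2\tau_{i-m}/K$ rounds. Exclude these rounds too.

For every remaining $t$, the period $p\ni t$ of the chosen class satisfies
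$$|S_1|\ge b_l/K^4-b_l/K^5,\qquad |S_2|\le(2I+1)b_l/K^2+b_l/K^5.$$
So $(p,j)$ is good. Since $b_l/\tau_l\ge c/\tau_{i-m}$, it follows that $\sum_{\text{good}}b_l\ge c/2$.

*A good period makes progress.* Condition on $E_p$, which determines whether $(p,j)$ is good. Consider the scouting probe of channel $(j,l,l)$. With probability at least $1/(4K^4)$, some $y\in S_1$ is the only hub in $S_2$. By Part 4, one of three cases then occurs.

1. A refused mark is reported to $y$. The claim that caused it came from another hub $z$ of $a$, whose flood therefore reaches $y$. Since $z$ was eligible with level $j$ and is not in $S_2$, it is not in $E_p$. So $z$ intrudes.
2. The hub $y$ earns at some depth.
3. The hub $y$ succeeds. It then marks at least $b_l/C$ callers with levels within $I$ of $j$, and at most $b_l/K$ of them are in $S_2$. Each of the others leaves $P_t$ during $p$ or is still ineligible.

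Let $M_p$ count the callers marked by this probe that are ineligible throughout $p$. By (8) and (9),
$$b_l/K^5\le C\,\mathbb E\Big[\Lambda_p+M_p+\sum_{p'\subseteq p}\Gamma(p')\ \Big|\ E_p\Big].$$

Sum this over the good pairs. A caller leaves $P_t$ at most once, so $\sum\Lambda_p\le Cf$. A mark from a filtered acting probe makes a member eligible, so (5) gives $\sum M_p\le Cf$. Hence $\Pr(e\le c/K^6)\,c/K^5$ is bounded by the right side of (13). Markov's inequality gives $\Pr(e>c/K^6)\,c/K^6\le\mathbb Ee$. Together these prove (13).

**Part 9: requests produce refills, and proof of (b).** Let $\bar S$ be the expected number of live slots, $\bar f$ the expected number of requests arriving in them, and $\bar A=\mathbb EA$. There are at most $CA$ level changes. Part 1 gives $\mathbb E\sum\Gamma\le2\bar A$. So (13) yields
$$\bar Sc/K^6\le C(\bar f+\bar A).\tag{14}$$

An acknowledged request yields a license if the same node has another acknowledged request within $h$ slots, before the last slot of the run. Distinct requests yield distinct licenses. The expected number of requests without a license is therefore at most
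$$Cb_i(\bar S/h+2)\le C(\bar Sc/K^7+b_i).$$

For one node, the intervals from the slot of a request to the slot of its license overlap at most threefold. So, with at most three exceptions per level change, a licensed node keeps one central level throughout its licensed slot.

Let $y$ be licensed and have a central level $j$ throughout a period $p$ of channel $(j,i+1,i-m')$. By (a), with probability at least $1/(2b_{i+1})$ it is the only member of $a$ that is a hub of the acting probe. No mark of $y$ is then refused. So $y$ either earns, or succeeds and refills at least $\varphi b_{i-m'}/C$.

Let $Y_p$ be the number of such nodes $y$. By (3) and (8), given the state,
$$\frac{\tau_{i-m'}}{\tau_{i-m}}Y_p=\frac{\varphi b_{i-m'}}{b_{i+1}}Y_p\le C\Big(\mathbb E[\text{refills in }p]+\sum_{p'\subseteq p}\Gamma(p')\Big).$$
Summing over periods and levels gives $\bar f\le C(\bar A+b_i+\bar Sc/K^7)$. With (14), this yields
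$$\bar f+\bar Sc/K^6\le C(\bar A+b_i).$$

If the source stops with probability at least $1/2$, its charges show that $\beta\le C(\bar f+\bar A)$. Otherwise $\bar S\ge\beta Q_i/(2\tau_{i-m})$, and
$$\bar Sc/K^6\ge\frac{\beta K^{\delta m}}{4J_{i-m}K^9}\ge\beta.$$
In both cases $\beta\le C(\bar A+b_i)$.

Finally, $\mathbb EA_{-1}^+=\mathbb EX$ by Part 1. So (11) gives $Zb_i\le C(\mathbb EX+b_i)$. Since $Z\ge K^3$, statement (b) follows. □

## Appendix B: Proof of Theorem 1

**Part 1: progress.** Consider a phase with $\hat\nu>K^3$. Then $Kn/\nu\le b_i<n/K$, so Lemma 1 applies. Suppose for now that all withdrawals and deposits arrive. The phase then preserves the sum of the values.

At each node $v$, the exports of all labels except the one left on the pile have been cancelled. By Lemma 1(d), the amount cancelled from the pile is at least $\sum_aX_a(v)/C-Z$. By Lemma 1(a) and (b), there are therefore polylogarithmic $C_1,C_2\ge1$ such that:

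- each label exports at most $C_1Zb_i$;
- the expected total amount cancelled is at least $\nu Zb_i/C-nZ\ge\nu Zb_i/C_2$.

Put $\kappa=1/(8C_1C_2)$ and $\lambda=\kappa/(C_1Zb_i)$. The Poisson points do not affect the run, so we may condition on the run.

A point *involves* its own label and the label, if any, that cancels it. It is *isolated* if no other point involves either label. The points involving a given label have total intensity at most $\kappa$. So the expected number of non-isolated points is at most $2\nu\kappa^2$.

An isolated point deactivates its source, and an uncancelled point activates at most one node. The change in $\nu$ is thus at most twice the number of non-isolated points, minus the number of cancelled points. Its expectation is at most
$$4\nu\kappa^2-\frac{\nu\kappa}{C_1C_2}=-4\kappa^2\nu.$$
After $\lceil\kappa^{-2}\log n\rceil$ phases, the algorithm has therefore halted with probability $1-o(1)$.

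**Part 2: correctness.** A withdrawal or deposit fails to arrive only if it was triggered by a lost export, with $E$ the source alone. By Lemma 1(a) and (c), this happens in a given phase with probability at most
$$\lambda\,\nu\,K^2Cb_i\le CK^2\nu/Z\le C/K^2.$$
The total failure probability is thus $o(1)$. A majority over $O(\log(1/p))$ repetitions reduces it to $p$.

**Part 3: time and message size.** A run lasts $Zb_iQ_i\le K^{6+3m'}n^{1+\delta}\le n^{1+2\delta}$ rounds, and the final floods take $8K^3n$ rounds. One repetition therefore takes $O(n^{1+3\delta})$ rounds, or $O(Bn^{1+\gamma})$ time steps.

The number of channels and the recursion depth are bounded, so $O(1)$ runs are in progress at any time. In each run, a node is a member of at most one label per root.

An outer admission needs a credit exceeding the sum of the credits of all earlier outer admissions. So a node has $O(\log n)$ outer admissions per run. Any other membership in a child run requires membership under the same root in an ancestor run. Every edge therefore serves $O(\log n)$ labels.

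For each label, a message carries a level, boundedly many weights, sketches, and lists of names. The first three take polylogarithmically many bits. Membership is independent of the choice of hubs in later probes. So, w.o.p., the number of named requests in a slot is at most
$$C+Cb_i\,(h+1)\frac{\tau_{i-m}}{\tau_{i-m'}\,b_{i+1}}\le CK^{2m'}.$$
A beacon covers $h\le K^{m'}$ slots. Hence $O(K^{5m'})=O(n^\gamma)$ bits suffice for all labels together.

Each root also floods its value and, w.o.p., at most $\log n$ withdrawals and deposits. This gives $O(\log^2n)$ vectors per message. Messages exceeding these bounds are truncated, which happens with negligible probability. □

## Appendix C: Proof of Theorem 2

Compute every average with failure probability $p/k$. By Theorem 1, each takes $\Delta$ time steps. With probability at least $1-p$, all $s=\lfloor k/\Delta\rfloor$ averages are exact.

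In that event, (4) is FISTA applied to the convex $L$-smooth function $D$ plus the indicator of $\{\sum_iw_i=0\}$. By [18, Theorem 4.4],
$$D(\mathbf w^s)-D(\mathbf w^\star)\le\frac{2L\|\mathbf w^0-\mathbf w^\star\|^2}{(s+1)^2},$$
and $s+1\ge k/\Delta$.

The vector $\mathbf x^\star=\nabla D(\mathbf w^\star)$ is orthogonal to $\mathbf w^s-\mathbf w^\star$. Convexity and smoothness therefore give
$$\|\nabla D(\mathbf w^s)-\mathbf x^\star\|^2\le2L\big(D(\mathbf w^s)-D(\mathbf w^\star)\big),$$
which proves the primal bound. □
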